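# Refutable Definitions for Computable Functions: Inference Stops at $\Sigma^0_3$, Provability Does Not

Claude

*Autonomous unpublished manuscript*

## 1 Brief Summary of Results

A machine that is shown the values of a computable function $f:N\to N$ may conjecture an arithmetical definition of $f$ instead of a program. Extra quantifiers bring two known advantages: more classes can be inferred, and more global laws can be proved. Case and Suraj [CS02] argued that these advantages can come at the expense of Popper's Refutability Principle. We determine how much of them survives when the Principle is imposed in full.

Fix a true, computably axiomatized extension $\mathbf T$ of Peano Arithmetic. Call a definition of $f$ *refutable* if every data stream other than $f$ has a finite part that contradicts the definition in $\mathbf T$. The possible wait between a wrong datum and the contradiction is measured by an ordinal, the *delay*.

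The first theorem concerns inference by convergence to a single refutable definition. The infinite quantifier hierarchy collapses at exactly $\Sigma^0_3$, or at exactly $\Sigma^0_2$ under a fixed finite bound on the delay. Raising the bound on the delay increases inferring power at every computable ordinal. If a definition may leave even one rival function unrefuted, the infinite hierarchy returns. We also obtain that, for reliable machines, the quantifier hierarchy has exactly three levels.

The second theorem concerns provability. It is exact for *flexible* laws, which are, roughly, those that provably allow arbitrarily fast growth after any admissible data. Monotonicity is one. For $n\ge2$, such a law is provable from some $\Sigma^0_n$-definition of $f$ with delay at most $\omega\cdot k$ if and only if it is provable about a program for $f$ in

$$\mathbf T+\text{uniform }\Pi^0_n\text{-reflection for }\mathbf T+\text{all true }\Pi^0_{\min(n,\,2k+2)}\text{ sentences}.$$

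In particular, every flexible law true of a computable function is provable from a refutable definition of it.

The third theorem shows that all the clauses of the first theorem of Case and Suraj can be met by definitions that every wrong datum refutes at once.

## 2 Introduction

Case, Jain and Sharma [CJS92] showed that each further limit allowed in a conjectured program increases inferring power and can make new global properties provable; see also [BCJS94]. Case and Suraj [CS02, Theorem 1.3] obtained both advantages with $\Sigma^0_2$-definitions from which no data point is provable. They read this as a forced weakening of Popper's Principle. They asked what happens at higher levels, and which laws behave like monotonicity.

We begin by separating prediction from refutation. A theory may refute every wrong value of $f(x)$ without proving the right one. It may also refute a wrong value only after further data have arrived. Popper's Principle asks that an incorrect explanation eventually conflict with the data, and this is the requirement we study.

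The distinction is due to Kelly and Schulte [KS95], who used $\Pi^0_1$ singletons to give computably refutable theories with uncomputable predictions. Our functions are all computable. The issue for us is what a machine can find and what a theory can prove.

Several other lines of work are close.

- Popperian and reliable machines with ordinary programs are studied in [BB75, Min76, CS83, CJN94].
- In the refutable inference of [JKWZ01], the machine signals that it cannot learn its input. This is a different requirement.
- Merkle and Stephan [MS04] relate inference to isolated paths of binary trees.
- Akama and Zeugmann [AZ08] prove hierarchies for finite delays in consistent learning, and Freivalds and Smith [FS93] count mind changes with ordinals.

The basic tools are classical. Our stem construction adapts the diagonalizations of [BB75, CS83]. Letting a definition change its behavior at the first counterexample to a true sentence goes back to Turing [Tur39]. For the dependence of provability on the choice of a program, see [KOR87]. Turning a true sentence into a well-founded tree of attempted Skolem functions is the idea behind Kleene's normal form. Pakhomov, Rathjen and Rossegger [PRR24] obtain a comparable sharp exchange between ordinals and quantifiers for Feferman's progressions of theories. Here the theory stays fixed and the definition varies.

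Unbounded values matter throughout. A refutable definition of a $\{0,1\}$-valued function can be turned into a program by König's Lemma.

## 3 Preliminaries

### 3.1 Notation

Unexplained notation is from [Rog67]. We write $\Sigma_n,\Pi_n$ for $\Sigma^0_n,\Pi^0_n$. *Monotone* means total and strictly increasing.

The letters $\sigma,\tau,\rho,\nu$ range over finite sequences of natural numbers. Juxtaposition is concatenation, $|\sigma|$ is length, and $f[x]=(f(0),\dots,f(x-1))$. We write $\sigma\subseteq\tau$ and $\sigma\subset f$ for the prefix relations.

A *tree* is a nonempty set of sequences closed under prefixes. Each number $v$ indexes a co-r.e. tree: the sequences with no nonempty prefix in $W_v$.

For a tree $U$, put $\mathrm{rk}_U(\sigma)=\infty$ if an infinite path of $U$ extends $\sigma$. Otherwise put

$$\mathrm{rk}_U(\sigma)=\begin{cases}0,&\text{if }\sigma\notin U;\\ \sup_y\,(\mathrm{rk}_U(\sigma y)+1),&\text{if }\sigma\in U.\end{cases}$$

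If $U$ has exactly one path $f$, its *delay* is $\sup\{\mathrm{rk}_U(\sigma)\mid\sigma\not\subset f\}$. Passing to a subtree with the same path cannot increase the delay.

Define

$$D_0(\sigma)\Leftrightarrow\sigma\notin U,\qquad D_{j+1}(\sigma)\Leftrightarrow(\exists\ell)(\forall\tau\in N^\ell)\,D_j(\sigma\tau).$$

If $U$ is co-r.e., then $D_j$ is $\Sigma_{2j+1}$.

**Lemma 1** *Suppose $U$ has exactly one path $f$.*

*(a) If $D_k(\sigma)$ for all $\sigma\not\subset f$, then the delay is at most $\omega\cdot k$.*

*(b) If the delay is less than $\omega\cdot(k+1)$, then there is $\ell$ such that $D_k(\sigma\tau)$ for all $\sigma\not\subset f$ and all $\tau\in N^\ell$.*

PROOF. For $\beta\ge1$, induction on $\ell$ gives

$$\mathrm{rk}_U(\sigma)<\beta+\ell\iff(\forall\tau\in N^\ell)[\mathrm{rk}_U(\sigma\tau)<\beta].$$

Now $D_0$ says that the rank is less than $1$. Hence, for $j\ge1$, $D_j$ says that it is less than $\omega\cdot j$. Both parts follow. □

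### 3.2 Refutable Definitions

Throughout, $\mathbf T$ is a computably axiomatized extension of $\mathbf{PA}$ in the language of arithmetic, all of whose theorems are true. We use a standard proof predicate for an elementary axiomatization of $\mathbf T$.

A *definition* is an arithmetical formula $d(x,y)$. It *defines* $f$ if it is true exactly on the graph of $f$. When we classify a formula we have constructed, we freely replace it by a $\mathbf{PA}$-equivalent one. We write $\sigma\subset d$ for $(\forall x<|\sigma|)\,d(x,\sigma(x))$.

**Definition 1** The sequence $\sigma$ *refutes* $d$ if $\mathbf T\vdash\neg(\sigma\subset d)$. Let $U_d$ be the tree of sequences that do not refute $d$. A definition $d$ of $f$ is *refutable* if $f$ is the only path of $U_d$. Its *delay* is then the delay of $U_d$.

The tree $U_d$ is co-r.e., uniformly in $d$. Since $\mathbf T$ is true, a function defined by $d$ is always a path of $U_d$. Whenever we bound the delay of a definition, we mean also that it is refutable.

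**Lemma 2** *Let $n\ge2$. From an oracle program $q$ and an index of a co-r.e. tree $U$, one can compute a $\Sigma_n$-definition $d$ such that $U_d\subseteq U$ and, if $\varphi_q^{\emptyset^{(n-1)}}$ is a path of $U$, then $d$ defines that path.*

PROOF. Let $\eta=\varphi_q^{\emptyset^{(n-1)}}$. Its usual $\Sigma_n$-definition is provably single-valued. Let $d(x,y)$ say that $\eta(x)=y$ and that $\eta[x+1]$ is defined and lies in $U$. Then $\mathbf{PA}$ proves $\sigma\subset d\to\sigma\in U$. If $\sigma\notin U$, this true $\Sigma_1$ fact is provable, so $\sigma$ refutes $d$. □

### 3.3 Laws and Reflection

A *law* is a sentence $P(F)$ of arithmetic with an extra function symbol $F$. The sentence $P(d)$ says that $d$ is the graph of a total function satisfying $P$. We write $P(\varphi_p)$ when $d$ is the usual formula $\varphi_p(x)=y$.

**Definition 2** A law $P$ is *flexible* if there are a primitive recursive tree $S$ and an oracle program $\Gamma$ with these properties.

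1. Every function satisfying $P$ is a path of $S$.
2. $\mathbf{PA}$, with a new function symbol $G$ admitted in induction, proves that for each $\sigma\in S$ the function $\Gamma(\sigma,G)$ is total, extends $\sigma$, satisfies $P$, and obeys $\Gamma(\sigma,G)(|\sigma|+i)\ge G(i)$ for all $i$.

Monotonicity is flexible. So is its conjunction with "$F(x+1)-F(x)\to\infty$", or with "$F$ eventually exceeds each polynomial". In each case take $S$ to be the increasing sequences and continue $\sigma$ by

$$F(x)=2F(x-1)+G(x-|\sigma|)+2,\qquad\text{where }F(-1)=0.\tag{1}$$

Let $\mathrm{RFN}_n$ be the uniform reflection schema

$$(\forall x)[\mathrm{Pr}_{\mathbf T}(\ulcorner\chi(\dot x)\urcorner)\to\chi(x)],\qquad\chi\in\Pi_n.$$

Its instances are true. For $n\ge2$, it is equivalent over $\mathbf{PA}$ to the single sentence of this form in which $\chi$ is the truth predicate $\mathrm{Tr}$ for $\Sigma_{n-1}$ sentences [Bek05, §2].

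Let $\mathrm{refl}(\langle u,x\rangle)$ say: if $u$ is a $\mathbf T$-proof of $\mathrm{Tr}(\dot x)$, then $\mathrm{Tr}(x)$. This formula is $\Sigma_{n-1}$, and

$$\mathrm{RFN}_n\text{ is equivalent to }(\forall a)\,\mathrm{refl}(a),\qquad\mathbf T\vdash\mathrm{refl}(a)\text{ for each }a\in N.\tag{2}$$

For the second assertion, either $u$ is such a proof and $\mathbf T$ proves the conclusion, or it is not and $\mathbf T$ refutes the premise.

### 3.4 Inductive Inference Criteria of Success

A *machine* is a computable map from finite sequences to conjectures; it may initially output "?". It *infers* $f$ if its outputs on $f[0],f[1],\dots$ converge to one conjecture that is correct for $f$. All classes to be inferred consist of total computable functions.

**Definition 3**

(a) $\Sigma_n\mathbf{Ex}$ consists of the classes that some machine infers with $\Sigma_n$-definitions.

(b) $\mathbf{Ref}^n_\alpha$ requires in addition that the final definitions be refutable, with delay at most $\alpha$. Omitting $n$ allows all arithmetical definitions. Omitting $\alpha$ allows all delays.

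(c) $\mathbf{Ex}\langle A\rangle$ consists of the classes that some machine infers with programs using the oracle $A$. The machine itself has no oracle.

By Post's Theorem, $\Sigma_{n+1}\mathbf{Ex}=\mathbf{Ex}\langle\emptyset^{(n)}\rangle$. Thus $\Sigma_1\mathbf{Ex}=\mathbf{Ex}$ and $\Sigma_2\mathbf{Ex}=\mathbf{LimEx}$.

A machine is *reliable* if it infers every computable function on which it converges to a conjecture. A class is in $\mathbf{Bc}^k$ if some machine, on each member $f$, eventually outputs only programs that compute $f$ with at most $k$ errors [CS83].

## 4 Results

**Theorem 1** *Let $\alpha,\beta$ be computable ordinals and let $A$ be an oracle.*

1. *$\mathbf{Ref}=\mathbf{Ref}^3$ and $\mathbf{Ref}_\alpha=\mathbf{Ref}^3_\alpha$. If $\alpha$ is finite, then $\mathbf{Ref}_\alpha=\mathbf{Ref}^2_\alpha$.*
2. *For finite $\alpha$, $\mathbf{Ref}_\alpha\subseteq\mathbf{Ex}\langle A\rangle$ if and only if $A$ computes $\emptyset'$. For infinite $\alpha$, this inclusion holds if and only if $A$ computes $\emptyset''$.*
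3. *If $\alpha<\beta$, then $\mathbf{Ref}^2_\beta\not\subseteq\mathbf{Ref}_\alpha$.*
4. *For each $n\ge1$, some class outside $\Sigma_n\mathbf{Ex}$ is inferred with $\Sigma_{n+1}$-definitions $d$ for which $U_d$ has at most two paths.*

It follows that $\mathbf{Ex}\subsetneq\mathbf{Ref}^2_0$ and that, for $n,n'\ge2$,

$$\mathbf{Ref}^n_\alpha\subseteq\mathbf{Ref}^{n'}_\beta\iff\alpha\le\beta\ \text{ and }\ (n=2\text{ or }n'\ge3\text{ or }\alpha<\omega).$$

So a machine obeying Popper's Principle gains nothing from a fourth quantifier, but it always gains from a longer delay. Clause 4 shows that the collapse requires excluding the last rival.

PROOF OF THEOREM 1.

**Claim 1** *Clause 1 and the "if" directions of Clause 2 hold.*

PROOF. Let $d$ be a refutable definition of a computable $f$. The condition "$\varphi_p$ is total and is a path of $U_d$" is $\Pi_2$. With oracle $\emptyset''$ we can find such a $p$ and run it. This computes $f$, uniformly in $d$. Lemma 2, applied with $U_d$, gives a $\Sigma_3$-definition of $f$ with no greater delay.

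Suppose the delay is at most $\ell\in N$. Then $f(x)$ is the only $y$ such that $f[x]\,y\,\tau\in U_d$ for some $\tau\in N^\ell$. Oracle $\emptyset'$ suffices to search for it, so Lemma 2 gives a $\Sigma_2$-definition.

Apply these translations to every conjecture of a given machine. □

All the separations come from one construction. A *run* has three inputs: a label $i$, a program $e$ that lists a set $E$ of pairs of sequences, and an index $v$ of a co-r.e. tree $V$.

**Claim 2** *From $(i,e,v)$ one can compute an index of a co-r.e. tree $U$ and a computable chain of* stems *$(i)=\sigma^0\subseteq\sigma^1\subseteq\cdots$ such that one of the following holds.*

*(I) The stem changes infinitely often, and $U$ is the set of prefixes of $f=\bigcup_t\sigma^t$. For each stem $\sigma$ there is $\rho$ with $\sigma\subseteq\rho\subset f$ and $(\sigma,\rho)\in E$.*

*(II) There is a last stem $\sigma$, and $U$ consists of the prefixes of $\sigma$ and the sequences $\sigma\nu$ with $\nu\in V$. For every $\nu\in V$, $(\sigma,\sigma\nu)\notin E$.*

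PROOF. We enumerate a set $X$, finite at each stage. The tree $U$ consists of the sequences with no prefix in $X$.

Begin Stage $t$.

1. Look for $\rho\supseteq\sigma^t$ such that $e$ lists $(\sigma^t,\rho)$ within $t$ steps and no prefix of $\rho$ is yet in $X$.
2. If there is one, take the least. Take the least $y$ greater than $t$ and than every entry of every sequence now in $X$. Let $\sigma^{t+1}$ be $\rho$ followed by $y$ copies of $y$. If there is none, let $\sigma^{t+1}=\sigma^t$.
3. Put into $X$ each sequence with code at most $t$ that is incomparable with $\sigma^{t+1}$, or that has the form $\sigma^{t+1}\nu$ with $\nu$ seen within $t$ steps to be outside $V$.

End Stage $t$.

When the stem changes, no earlier member of $X$ is comparable with the new stem. Such a member would be a prefix of $\rho$ or would contain $y$. So the following invariant holds: every member of $X$ comparable with the current stem $\sigma$ has the form $\sigma\nu$ with $\nu\notin V$.

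The invariant and step 3 give the stated descriptions of $U$. The assertion about $E$ in (I) comes from step 1. In (II), a pair $(\sigma,\sigma\nu)\in E$ with $\nu\in V$ would eventually cause another change. □

**N.B. 1** Given a computable path $g$ of $V$, the *outcome* of a run is $f$ in case (I) and $\sigma g$ in case (II). It is a computable path of $U$ that begins with the label.

The outcome is computable from $\emptyset'$ and $g$, uniformly. To find its value at $x$, run the construction until the stem is longer than $x$ or $\emptyset'$ reports that the stem is final.

If $g$ is the only path of $V$, then the outcome is the only path of $U$, and the delay of $U$ is at most that of $V$.

**Claim 3** *Clause 3 holds.*

PROOF. Choose a computable well-founded tree $W$ whose root has rank $\beta$. Let $V$ consist of the prefixes of $0^\omega$ and the sequences $1\nu$ with $\nu\in W$. It has the single path $0^\omega$ and delay $\beta$. Fix an index $v$ for $V$.

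Let $\mathcal C$ consist of the outcomes of the runs $(e,e,v)$, $e\in N$. A machine can read $e$ from the first datum. By N.B. 1 and Lemma 2, $\mathcal C\in\mathbf{Ref}^2_\beta$.

Suppose $\mathbf M$ witnesses $\mathcal C\in\mathbf{Ref}_\alpha$. Let $e$ list

$$E=\{(\sigma,\rho)\mid\mathbf M(\rho)\ne\mathbf M(\sigma)\text{ or }\rho\text{ refutes }\mathbf M(\sigma)\}.$$

Let $f$ be the outcome, and let $d$ be the final conjecture of $\mathbf M$ on $f$.

In case (I), a late stem $\sigma$ and its $\rho$ satisfy $\mathbf M(\sigma)=\mathbf M(\rho)=d$. Then the prefix $\rho$ of $f$ refutes $d$, which is impossible.

In case (II), $d=\mathbf M(\sigma)$, and $\sigma\nu\in U_d$ for all $\nu\in V$. Hence $\mathrm{rk}_{U_d}(\sigma1)\ge\beta>\alpha$, although $\sigma1\not\subset f$. This is a contradiction. □

For the oracle bounds we link infinitely many runs. Each outcome reveals when the next run settles.

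**Claim 4** *Let $Y_0,Y_1,\dots$ be uniformly co-r.e. trees, and let $g_j$ be a computable path of $Y_j$. Suppose the $g_j$ are uniformly computable from $\emptyset^{(n)}$, where $n\ge1$. Then there is a class $\mathcal C$ with these properties.*

*(a) Some machine infers $\mathcal C$ with $\Sigma_{n+1}$-definitions. For each final definition $d$ there is $j$ such that $U_d$ has no more paths than $Y_j$ and, if $Y_j$ has just one path, no greater delay.*

*(b) If $\mathcal C\in\mathbf{Ex}\langle A\rangle$, then $A$ computes $j\mapsto g_j(0)$.*

PROOF. The *settling time* of a run is the least $t$ such that $\sigma^t$ is its last stem. The statement that $t$ is the settling time is $\Pi_1$.

By the Recursion Theorem there is a computable family of runs $R_{e,j}=(\langle e,j\rangle,e,v(e,j))$ such that the nonempty sequences in the tree indexed by $v(e,j)$ are exactly

$$\{t\nu\mid t\text{ is the settling time of }R_{e,j+1}\text{ and }\nu\in Y_j\}.$$

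If $R_{e,j}$ is in case (I), let $f_{e,j}$ be the union of its stems. If it has a last stem $\sigma$ and $R_{e,j+1}$ settles at $t$, let $f_{e,j}=\sigma\,t\,g_j$. In the remaining case the tree $U$ of the run has no path, and $f_{e,j}$ is not defined. Let $\mathcal C$ consist of the $f_{e,j}$ that are defined.

Each of these is computable, and they are uniformly computable from $\emptyset^{(n)}$. For (a), read $\langle e,j\rangle$ from the first datum and apply Lemma 2 to the tree $U$ of $R_{e,j}$. The bounds on paths and delay follow from Claim 2.

For (b), suppose $\mathbf M$ infers $\mathcal C$ with $A$-programs. Let $e$ list the pairs $(\sigma,\rho)$ with $\mathbf M(\sigma)\ne\mathbf M(\rho)$. No $R_{e,j}$ is in case (I), since $\mathbf M$ would diverge on $f_{e,j}$. So every $R_{e,j}$ has a settling time $t_j$ and a last stem $\sigma_j$. By (II), $\mathbf M(\sigma_j)$ is the final conjecture on $f_{e,j}$. Therefore

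$$\varphi^A_{\mathbf M(\sigma_j)}=\sigma_j\,t_{j+1}\,g_j.$$

From $j$ and $t_j$ we compute $\sigma_j$. With $A$ we then compute both $t_{j+1}$ and $g_j(0)$. Starting from the single number $t_0$, this computes $j\mapsto g_j(0)$ from $A$. □

We apply Claim 4 three times.

*Clause 2, finite $\alpha$.* Let $g_j=(s+1)0^\omega$ if $\varphi_j(j)$ halts in exactly $s$ steps, and let $g_j=0^\omega$ if it diverges. The prefixes of $g_j$ form a uniformly co-r.e. tree $Y_j$ of delay $0$. Claim 4 gives a class in $\mathbf{Ref}^2_0$ that lies in $\mathbf{Ex}\langle A\rangle$ only if $A$ computes $\emptyset'$.

*Clause 2, infinite $\alpha$.* Let $0<s_1<s_2<\cdots$ be the steps at which $W_j$ gains new elements. The nonempty members of $Y_j$ are:

- the sequences $(0,s_1,\dots,s_i)$, $i\ge0$, for which these steps exist;
- the sequences $(s+1)0^i$, where $W_j$ is finite and $s$ is the last such step ($s=0$ if there is none).

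The first condition is decidable and the second is $\Pi_1$. The tree has exactly one path $g_j$. This path is computable, and it is uniformly computable from $\emptyset''$. The delay of $Y_j$ is finite, because only finitely many members of $Y_j$ lie off $g_j$.

Moreover, $g_j(0)=0$ exactly when $W_j$ is infinite, a $\Pi_2$-complete condition. Claim 4 gives a class in $\mathbf{Ref}^3_\omega$ that lies in $\mathbf{Ex}\langle A\rangle$ only if $A$ computes $\emptyset''$.

*Clause 4.* Let $Y_j$ consist of the prefixes of $0^\omega$ and $1^\omega$. Let $g_j=1^\omega$ if $j\in\emptyset^{(n)}$, and let $g_j=0^\omega$ otherwise. The resulting class is not in $\mathbf{Ex}\langle\emptyset^{(n-1)}\rangle$.

□ FOR THEOREM 1

The collapse has a counterpart that mentions no theory.

**Corollary 1** *For reliable machines, $\Sigma_1$-, $\Sigma_2$- and $\Sigma_3$-definitions give strictly increasing inferring power, and arbitrary arithmetical definitions give no more than $\Sigma_3$-definitions.*

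PROOF. Let $\mathbf M$ be reliable. On given data, let $\sigma$ be the shortest prefix since which its conjecture has not changed. Output a $\Sigma_3$-definition, depending injectively on $\sigma$, of the first total $\varphi_p$ that extends $\sigma$ and along which $\mathbf M$ makes no later change. Retain any initial "?".

The new machine converges exactly when $\mathbf M$ does. If it converges to a conjecture on a computable $f$, reliability of $\mathbf M$ makes $f$ the only function the search can find.

For strictness, use the two classes built for Clause 2. The tree of each run has no path other than $f_{e,j}$. Modify the machine of Claim 4(a) to change its mind forever once the data are seen to leave that tree. It is then reliable. The first class is outside $\mathbf{Ex}$ and the second is outside $\mathbf{LimEx}$. □

We turn to provability. For $n\ge2$ and $k\ge0$, put $m=\min(n,2k+2)$ and

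$$\mathbf T_{n,k}=\mathbf T+\mathrm{RFN}_n+\{\text{true }\Pi_m\text{ sentences}\}.$$

**Theorem 2** *Let $n\ge2$, $k\ge0$, and let $f=\varphi_p$ be total. For a flexible law $P$, the following are equivalent.*

1. *$\mathbf T\vdash P(d)$ for some $\Sigma_n$-definition $d$ of $f$ with delay less than $\omega\cdot(k+1)$.*
2. *$\mathbf T_{n,k}\vdash P(\varphi_p)$.*
3. *$\mathbf T\vdash P(d)$ for some $\Sigma_n$-definition $d$ of $f$ with delay at most $\omega\cdot k$.*
4. *Clause 3 holds with a $d$ such that $\mathbf T\nvdash d(x,y)$ for all $x,y\in N$.*

*Clause 1 implies Clause 2 for every law, flexible or not.*

Each quantifier in a definition thus buys one level of reflection. Each $\omega$ of delay buys two quantifiers of arithmetical truth, up to the level of the definition. A finite increase in delay buys nothing here, in contrast with Theorem 1.

PROOF OF THEOREM 2. Clause 4 implies Clause 3, and Clause 3 implies Clause 1.

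**Claim 5** *For every law, Clause 1 implies Clause 2.*

PROOF. $\mathbf T$ proves that $d$ is the graph of a total function satisfying $P$. So it suffices to derive

$$(\forall x,y)[d(x,y)\to\varphi_p(x)=y].\tag{3}$$

This is a true $\Pi_n$ sentence, which settles the case $m=n$.

Suppose $m=2k+2$. Form the predicates $D_j$ for $U_d$, expressing $D_0(\sigma)$ as "$\mathbf T$ proves $\neg(\sigma\subset d)$". By Lemma 1(b), for some $\ell$ the sentence

$$(\forall\sigma)(\forall\tau\in N^\ell)[\sigma\subset\varphi_p\ \vee\ D_k(\sigma\tau)]\tag{4}$$

is true. It is $\Pi_{2k+2}$, so it is available in $\mathbf T_{n,k}$.

The formula $\neg(\sigma\subset d)$ is $\Pi_n$. Hence $\mathrm{RFN}_n$ gives the case $j=0$ of

$$(\forall\sigma)[\sigma\subset d\to\neg D_j(\sigma)].\tag{5}$$

Since $d$ is provably total, every $\sigma\subset d$ provably has extensions $\sigma\tau\subset d$ of all greater lengths. So (5) for $j$ yields (5) for $j+1$. Combining (5) for $k$ with (4), every $\sigma\subset d$ is a prefix of $\varphi_p$. This gives (3). □

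Now assume Clause 2. Choose a true sentence $(\forall a)\theta(a)$, with $\theta\in\Sigma_{m-1}$, such that

$$\mathbf T+\mathrm{RFN}_n+(\forall a)\theta(a)\vdash P(\varphi_p).\tag{6}$$

Our definition will follow $\varphi_p$ unless one of these assumptions fails. After a failure, its values will be large enough to bound the witnesses to that failure. Wrong data will therefore put numerical bounds on witnesses that do not exist.

Since $m-1\le2k+1$, we can append vacuous innermost quantifiers and write $\theta=\theta_k$, where $\theta_0$ is $\Sigma_1$ and

$$\theta_{j+1}(\vec u)=(\exists b)(\forall c)\,\theta_j(\vec u,b,c).$$

Let $G(i)$ be the least $z$ such that, for all $j<k$ and all $\vec u,b$ with entries at most $i$,

$$(\exists c)\neg\theta_j(\vec u,b,c)\ \to\ (\exists c\le z)\neg\theta_j(\vec u,b,c).\tag{7}$$

$\mathbf{PA}$ proves that $G$ is total and nondecreasing. Its graph is built from $\Sigma_{m-1}$ formulas by connectives and bounded quantifiers, so it is $\Sigma_n$.

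Call $a$ *good* if $\varphi_p[a+1]$ is defined and lies in $S$, $\mathrm{refl}(a)$ holds, and $\theta(a)$ holds. Otherwise call it *bad*. Goodness is $\Sigma_{n-1}$. Let $d$ be the $\Sigma_n$-definition of

$$F(x)=\begin{cases}\varphi_p(x),&\text{if every }a\le x\text{ is good};\\ \Gamma(\varphi_p[a],G)(x),&\text{if }a\le x\text{ is the least bad number}.\end{cases}\tag{8}$$

**Claim 6** *The formula $d$ defines $f$, and $\mathbf T\vdash P(d)$.*

PROOF. The theory in (6) is true, so $f$ satisfies $P$ and is a path of $S$. Thus every number is good, and $d$ defines $f$.

Reason in $\mathbf T$. If every number is good, then $F=\varphi_p$, which satisfies $P$ by (2) and (6). Otherwise let $a$ be the least bad number. Then $\varphi_p[a]\in S$ and $F=\Gamma(\varphi_p[a],G)$, which satisfies $P$ by flexibility. □

**Claim 7** *The delay of $d$ is at most $\omega\cdot k$.*

PROOF. Form the predicates $D_j$ for $U_d$. Say that $\sigma$ is *$j$-committed* if $\mathbf T+(\sigma\subset d)$ proves both of the following:

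- some number less than $|\sigma|$ is bad;
- $\bigvee_{\vec u\in Z}\neg\theta_j(\vec u)$, for some finite set $Z$ of tuples of numbers such that every $\theta_j(\vec u)$ with $\vec u\in Z$ is true.

We show by induction on $j\le k$ that every $j$-committed $\sigma$ satisfies $D_j$.

For $j=0$, each $\theta_0(\vec u)$ with $\vec u\in Z$ is a true $\Sigma_1$ sentence and so is provable. Thus $\sigma$ refutes $d$.

Suppose $\sigma$ is $(j+1)$-committed by $Z$. For each $\vec u\in Z$, choose $b_{\vec u}$ such that $(\forall c)\theta_j(\vec u,b_{\vec u},c)$ is true. Let $i$ bound all these $b_{\vec u}$ and all entries of the tuples in $Z$. Take any $\tau\in N^{i+1}$.

In $\mathbf T+(\sigma\tau\subset d)$, the least bad number $a$ is below $|\sigma|$. By (8) and flexibility,

$$G(i)\le G(|\sigma|+i-a)\le F(|\sigma|+i)=\tau(i).$$

Also, $\neg\theta_{j+1}(\vec u)$ implies $(\exists c)\neg\theta_j(\vec u,b_{\vec u},c)$. By (7), the same theory therefore proves

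$$\bigvee_{\vec u\in Z}\ \bigvee_{c\le\tau(i)}\neg\theta_j(\vec u,b_{\vec u},c).$$

Every sentence negated here is true. So $\sigma\tau$ is $j$-committed and satisfies $D_j$. As $\tau\in N^{i+1}$ was arbitrary, $D_{j+1}(\sigma)$ holds. This completes the induction.

Finally, suppose $\sigma(x)\ne f(x)$ for some $x<|\sigma|$. Since $\mathbf T$ proves the value of $\varphi_p(x)$, the theory $\mathbf T+(\sigma\subset d)$ proves that some $a\le x$ is bad. For each $a\le x$, $\mathbf T$ proves the first two conditions of goodness, by $\Sigma_1$-completeness and (2). So $\mathbf T+(\sigma\subset d)$ proves $\bigvee_{a\le x}\neg\theta(a)$.

Thus every $\sigma\not\subset f$ is $k$-committed and satisfies $D_k$. In particular, no path of $U_d$ extends it. Lemma 1(a) now applies. □

Claims 6 and 7 give Clause 3.

**Claim 8** *Clause 3 implies Clause 4.*

PROOF. Let $d'$ agree with $d$ if $\mathbf T$ is consistent. Otherwise let it define $\Gamma$ applied to the empty sequence and the constant function $c$, where $c$ is the least $\mathbf T$-proof of a contradiction. This is a $\Sigma_n$-definition of $f$, and $\mathbf T\vdash P(d')$.

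For each number $y$, the theory $\mathbf T+\neg\mathrm{Con}(\mathbf T)$ proves $c>y$. Hence it proves every numerical instance of $\neg d'(x,y)$. That theory is consistent by Gödel's Second Theorem, so $\mathbf T$ proves no instance of $d'(x,y)$.

A sequence that refutes $d$ is nonempty. It therefore contradicts $d'$ both under $\mathrm{Con}(\mathbf T)$ and under its negation. So $U_{d'}\subseteq U_d$. □

□ FOR THEOREM 2

**Corollary 2** *Let $P$ be flexible, $n\ge2$, and $m=\min(n,2k+2)$.*

*(a) If $\mathbf T$ proves $P$ from some $\Sigma_n$-definition of a computable $f$, it does so from a refutable $\Sigma_n$-definition of $f$.*

*(b) If $P$ is true of a computable $f$, then $\mathbf T$ proves $P$ from some refutable definition of $f$.*

*(c) The set $I_P=\{p\mid P(\varphi_p)\text{ is true}\}$ is $\Sigma_{m+1}$ if and only if, for some true computably axiomatized $\mathbf T\supseteq\mathbf{PA}$, every computable function satisfying $P$ has a $\Sigma_n$-definition of delay at most $\omega\cdot k$ from which $\mathbf T$ proves $P$.*

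PROOF. For (a), sentence (3) is true and $\Pi_n$ whether or not $d$ is refutable. So Clause 2 holds as soon as $2k+2\ge n$.

For (b), choose $n$ and $k$ so that $P(\varphi_p)$ is $\Pi_m$.

For (c), if such a $\mathbf T$ exists, then $I_P=\{p\mid\mathbf T_{n,k}\vdash P(\varphi_p)\}$, which is $\Sigma_{m+1}$. Conversely, suppose $I_P$ is defined by $(\exists u)\chi(p,u)$ with $\chi\in\Pi_m$. Take $\mathbf T=\mathbf{PA}+(\forall p,u)[\chi(p,u)\to P(\varphi_p)]$. Then Clause 2 holds for every $p\in I_P$. □

Part (c) settles, for flexible laws and refutable definitions of these delays, the provability side of Question 2 of [CS02]. The next corollary shows that this side has no collapse.

**Corollary 3** *Let $n,n'\ge2$, $m=\min(n,2k+2)$ and $m'=\min(n',2k'+2)$. Suppose $n>n'$ or $m>m'$. Then some flexible law is provable in $\mathbf T$ from a $\Sigma_n$-definition of the identity function with delay at most $\omega\cdot k$, but from no $\Sigma_{n'}$-definition of it with delay less than $\omega\cdot(k'+1)$.*

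PROOF. We first find a theorem $\psi$ of $\mathbf T_{n,k}$ that is not a theorem of $\mathbf T_{n',k'}$.

If $m>m'$, some true $\Pi_m$ sentence will do. The theorems of $\mathbf T_{n',k'}$ are true and form a $\Sigma_{m'+1}$ set, whereas $\Pi_m$-truth is not $\Sigma_{m'+1}$.

If $n>n'$, take $\psi=\mathrm{RFN}_n$ and argue as in [KL68]. Were it provable in $\mathbf T_{n',k'}$, it would follow over $\mathbf T$ from one true $\Pi_{n'}$ sentence $\pi$. Since $\neg\pi$ is $\Pi_n$, the theory $\mathbf T+\pi$ would prove its own consistency.

Now let $P$ say: $F$ is monotone, and either $\psi$ holds or $F$ is not the identity. It is flexible by (1). For the natural identity program $p$, $P(\varphi_p)$ is provably equivalent to $\psi$. Apply Theorem 2. □

Two natural laws illustrate the first threshold.

*Monotonicity.* Here $P(\varphi_p)$ is $\Pi_2$, so it can serve as $(\forall a)\theta(a)$ with $n=2$ and $k=0$. Definition (8) is then computable from $p$. For monotone $\varphi_p$, $\mathbf T$ proves each instance of goodness, and hence each data point.

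So every class of monotone functions in $\mathbf{Ex}$ can be inferred with $\Sigma_2$-definitions from which both monotonicity and all data points are provable. This is consistent with Theorem 1.4 of [CS02], but it removes the trade-off described after that theorem. It also shows that their unprovability clause for monotonicity cannot be lifted from $\Sigma_1$- to $\Sigma_2$-definitions, which bears on their Question 1.

*Monotonicity with gaps tending to infinity.* Here $P(\varphi_p)$ is $\Pi_3$, so $\Sigma_3$-definitions of delay at most $\omega$ always suffice.

The set $I_P$ is $\Pi_3$-hard. Given a uniformly r.e. sequence of sets, let the gap at $x$ be one more than the least $j\le x$ whose set grows at step $x$, or $x+1$ if there is none. The gaps tend to infinity exactly when all the sets are finite.

The theorems of $\bigcup_n\mathbf T_{n,0}$ form only a $\Sigma_3$ set. Hence, for some computable function obeying this law, the least delay of any refutable definition from which $\mathbf T$ proves the law is exactly $\omega$.

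Our last theorem strengthens Theorem 1.3 of [CS02] by adding Clause 3(c).

**Theorem 3** *There is a class $\mathcal C$ of monotone computable functions with these properties.*

1. *$\mathcal C\notin\bigcup_k\mathbf{Bc}^k$.*
2. *No program that $\mathbf T$ proves monotone agrees infinitely often with a member of $\mathcal C$.*
3. *Some machine, on each $f\in\mathcal C$, makes a single conjecture, a $\Sigma_2$-definition $d$ of $f$ such that*

   *(a) $\mathbf{PA}$ proves that $d$ defines a monotone computable function;*

   *(b) $\mathbf T\nvdash d(x,y)$ for all $x,y\in N$;*

   *(c) $d$ has delay $0$.*

So the clauses of that theorem do not by themselves force any weakening of refutability.

PROOF OF THEOREM 3. Let $v$ be a natural index for the tree of prefixes of $0^\omega$, and let $f_e$ be the outcome of the run $(e,e,v)$. It has the $\Sigma_2$-definition $f_e(x)=\lim_t(\sigma^t0^\omega)(x)$.

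The construction in Claim 2 is a primitive recursion, and its invariant is proved by induction. So $\mathbf{PA}$ proves, by cases (I) and (II), that $f_e$ is a total computable path of $U$. Every $\sigma\not\subset f_e$ is outside $U$, a true $\Sigma_1$ fact. Hence $\mathbf{PA}$ proves that it is not a prefix of $f_e$.

Following [CS02], we diagonalize against the provably monotone programs. Let $b(x)$ be the maximum of $\varphi_i(x)$ over those $i\le x$ whose monotonicity has a $\mathbf T$-proof with code at most $x$, with $\max\emptyset=0$. Since $\mathbf T$ is true, $b$ is total and computable.

Define $b^*(x)$ to be $b(x)$ if the computation of $b$ converges on $0,\dots,x$, and $0$ otherwise. This is a $\Sigma_2$-definition of $b$. $\mathbf{PA}$ proves each of its values. It also proves that $b^*$ is total and computable, being either $b$ or eventually zero. Put

$$h_e(x)=\sum_{i\le x}\bigl(f_e(i)+b^*(i)+1\bigr),\qquad\mathcal C=\{h_e\mid e\in N\}.$$

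Clause 2 holds because $h_e>b$.

For Clause 3, the machine recovers $e$ from $h_e(0)$. Its conjecture $d$ defines $h_e$ if $\mathbf T$ is consistent, and otherwise defines $x\mapsto c+x$, with $c$ as in Claim 8. Part (a) follows by cases, and part (b) follows as in Claim 8.

For part (c), let $\sigma\not\subset h_e$. Under $\mathrm{Con}(\mathbf T)$, the statement $\sigma\subset d$ and the provable values of $b^*$ assign to $f_e$ either a negative value or an incorrect prefix. Both are refuted. Under $\neg\mathrm{Con}(\mathbf T)$, every nonempty sequence is refuted. So $\sigma$ refutes $d$.

For Clause 1, suppose $\mathcal C\in\mathbf{Bc}^k$. Summing the data and taking differences of the conjectured programs gives a machine $\mathbf M$ that $\mathbf{Bc}^{2k}$-identifies every $f_e$.

Let $e$ list the pairs $(\sigma,\rho)$ such that $\varphi_{\mathbf M(\rho)}$ converges on $2k+1$ arguments that are at least $|\rho|$. Have it list a pair only at a step greater than these arguments and their values.

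In case (I), the block of $y$'s after each chosen $\rho$ covers these arguments and exceeds these values. So infinitely many conjectures on $f_e$ make more than $2k$ errors. In case (II), every program conjectured after the last stem has finite domain. In both cases $\mathbf M$ fails on $f_e$.

□ FOR THEOREM 3

## 5 Open Questions

1. What replaces Theorem 2 for laws that are not flexible? Some hypothesis is needed. If $\mathbf T$ proves that $d$ defines a total $\{0,1\}$-valued function, then by König's Lemma refutability already implies delay $0$.
2. For theories of second order arithmetic, does the exchange in Theorem 2 continue through the hyperarithmetical hierarchy at delays $\omega^2$ and beyond?
3. Theorem 1 identifies the oracles whose programs capture all refutable inference. For which oracles $A$ does $\mathbf{Ref}\cap\mathbf{Ex}\langle A\rangle$ contain any class outside $\mathbf{Ex}$?
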